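# A Short Proof of the Global Risk Bounds for Deconvolution Kernel Estimates with Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan (1991a) showed that a deconvolution kernel estimate, with a suitable kernel and bandwidth, recovers the derivatives up to order $l$ of a bounded density of smoothness $k>l$ at the rate $n^{-\frac{k-l}{2(k+\beta)+1}}$. The errors are ordinary smooth of order $\beta$. Loss and smoothness are measured in the $L_2$-norm, or in an $L_p$-norm $(1\le p<\infty)$ with an integrable weight. We give one short, self-contained proof of both upper bounds. Duality reduces the global bias to the bias of a scalar function at one point, and a single bound on an expected hyperbolic cosine controls the random error for every $p$. Neither a moment expansion nor Rosenthal's inequality is used. The error characteristic function need only be free of zeros and bounded below by a multiple of $|t|^{-\beta}$ at infinity.

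*Key words and phrases:* Deconvolution, duality, exponential moments, global rates of convergence, kernel density estimates, weighted $L_p$-norm.

## 1. Introduction

Suppose that $Y_1,\ldots,Y_n$ are independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f$, and the error $\varepsilon$ is independent of $X$ with a known distribution. Kernel estimates of $f$ and their pointwise rates were studied by Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991b). Their global risk was bounded by Fan (1991a), whose two theorems are the subject of this note.

Fan treats the $L_2$-norm by Parseval's identity. For weighted $L_p$-norms he first obtains spatial decay of the deconvolution kernel through an integration by parts, which requires derivatives of two Fourier transforms. He then bounds all moments of the kernel and expands an even power of the estimate over patterns of indices.

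Later work on unweighted, multivariate and adaptive problems offers a shorter route. The kernel is bounded in $L_2$ and $L_\infty$ from its Fourier transform, and large $p$ is handled by the inequality of Rosenthal (1970); see in particular Lepski (2016). Related kernel bounds and conditions appear in Rebelles (2016) and Lepski and Willer (2019), and the moment argument for direct observations goes back to Bretagnolle and Huber (1979). Adapted to weights and derivatives, this route gives the simplest earlier proof that we know. We keep its two kernel bounds and show that Rosenthal's inequality is unnecessary. Once the summands are normalized, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives both theorems.

For a weight $w\ge0$ and $1\le p<\infty$, the loss is measured by

$$\|u\|_{wp}=\Big(\int|u(x)|^pw(x)\,dx\Big)^{1/p}.$$

Fix an integer $m\ge0$ and numbers $0\le\alpha<1$ and $B>0$, and put $k=m+\alpha$. Let $\mathcal F$ be the class of densities $f$ such that

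$$f\le B,\qquad \|f^{(m)}(\cdot+\delta)-f^{(m)}\|_{wp}\le B|\delta|^\alpha\quad\text{for all }\delta. \tag{1.2}$$

For $m\ge1$ it is understood, as usual, that $f^{(m-1)}$ is locally absolutely continuous. The target is $Tf=\sum_{j=0}^la_jf^{(j)}$, with real coefficients $a_j$ and an integer $0\le l<k$.

Write $\phi_X$ and $\phi_\varepsilon$ for the characteristic functions of $X$ and $\varepsilon$. For a real kernel $K$, put $\phi_K(t)=\int e^{ity}K(y)\,dy$. With bandwidth $h$, the estimates are

$$\hat f_n^{(j)}(x)=\frac1{2\pi n}\sum_{a=1}^n\int e^{-it(x-Y_a)}(-it)^j\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\,dt,\qquad \hat T_n=\sum_{j=0}^la_j\hat f_n^{(j)}. \tag{1.3}$$

These agree with (1.7) and (1.8) of Fan (1991a).

## 2. Main Results

We use the following conditions of Fan (1991a), with his labels and with $\beta\ge0$.

A1) $\phi_\varepsilon$ has no real zeros.

A2) $K$ is bounded and continuous, and $\int|y|^{m+\alpha p}|K(y)|\,dy<\infty$.

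A3) $\phi_K$ is even, and $\phi_K(t)=1+O(|t|^k)$ near $0$.

G1) $\liminf_{|t|\to\infty}|t|^\beta|\phi_\varepsilon(t)|>0$.

G2) The function $|t|^{\beta+l}\phi_K(t)$ is integrable and square integrable.

Throughout,

$$h=dn^{-\frac1{2(k+\beta)+1}},\qquad d>0, \tag{2.1}$$

and $n$ is large enough that $h\le1\le nh$. The letter $C$ denotes constants that do not depend on $n$, $x$ or $f$. The first result concerns the bias.

**Lemma 1.** *Assume* A1)–A3), G1) *and* G2). *If $w$ is integrable or bounded, then for $1\le p<\infty$ and $0\le j\le l$,*

$$\sup_{f\in\mathcal F}\|E\hat f_n^{(j)}-f^{(j)}\|_{wp}\le Ch^{k-j}.$$

The next theorem includes the unweighted $L_2$-loss.

**Theorem 1.** *Assume* A1)–A3), G1) *and* G2). *If $w$ is bounded and $2\le p<\infty$, then with the bandwidth* (2.1),

$$\sup_{f\in\mathcal F}\Big(E\|\hat T_n-Tf\|_{wp}^p\Big)^{1/p}=O\Big(n^{-\frac{k-l}{2(k+\beta)+1}}\Big). \tag{2.2}$$

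An integrable weight allows every finite $p\ge1$.

**Theorem 2.** *Assume* A1)–A3), G1), *and either* G2) *or*

G2)′ $\int(|\phi_K(t)|+|\phi_K'(t)|)\,|t|^{\beta+l}\,dt<\infty$.

*If $w$ is integrable, then with the bandwidth* (2.1), *the bound* (2.2) *holds for $1\le p<\infty$.*

**Remark 1.** By Jensen's inequality, (2.2) also bounds $E\|\hat T_n-Tf\|_{wp}$. Fan's Theorem 1 therefore follows from the case $p=2$, $w\equiv1$ of Theorem 1. (His G1) is printed with $t\to0$, but his proof uses it for large $|t|$.) His Theorem 2 follows from Theorem 2, and his additional hypothesis $\phi_\varepsilon'(t)=O(|t|^{-\beta-1})$ is not needed. For instance, add to a double exponential error an independent variable taking the values $0,1,-1$ with probabilities $2/3,1/6,1/6$. Then $\phi_\varepsilon(t)=(2+\cos t)/\{3(1+t^2)\}$ satisfies A1) and G1) with $\beta=2$, but violates that hypothesis. For $l=0$ and unweighted norms, conditions of the form G1) and G2) already appear in Lepski and Willer (2019).

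**Remark 2.** The individual tools are classical. The exponential bound (3.7) below is the opening step in the proof of Bernstein's inequality (see Boucheron, Lugosi and Massart (2013, Chapter 2)). Passing from exponential bounds to moments is a known approach to Rosenthal's inequality (Johnson, Schechtman and Zinn (1985)). The duality step is the usual proof of Minkowski's integral inequality, and the scalar bias calculation is standard (Tsybakov (2009, Section 1.2)). What we contribute is the arrangement. One normalization and one exponential moment serve all $p$, all derivatives in $T$, and both kinds of weight. The proof takes no probability inequality from the literature.

**Remark 3.** Fan's bias calculation uses $\int y^mK(y)\,dy=0$. This does not follow from A3) when $\alpha=0$, as the normal kernel with $m=2$ shows. His Taylor formula also requires $j<m$. The proof below covers the case $\alpha=0$, and the case $j=m$ with $\alpha>0$.

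**Remark 4.** Like the two theorems of Fan (1991a), these results are upper bounds. The matching lower bounds, which he quotes from separate work, are not considered here.

## 3. Proofs

Since $\phi_\varepsilon$ is continuous and $\phi_K$ is bounded, A1), G1) and G2) give

$$\frac1{|\phi_\varepsilon(t)|}\le C(1+|t|)^\beta,\qquad (1+|t|)^{\beta+l}\phi_K(t)\in L_1\cap L_2. \tag{3.1}$$

In particular, the integrals in (1.3) converge absolutely.

**Proof of Lemma 1.** Let $r$ be the largest integer strictly below $k$, so that $l\le r\le m$. By A2), $\int(1+|y|)^k|K(y)|\,dy<\infty$, and so $\phi_K$ has $r$ continuous derivatives. By A3), $\phi_K(t)=1+o(|t|^r)$. Hence

$$\int K(y)\,dy=1,\qquad\int y^iK(y)\,dy=0\quad(1\le i\le r). \tag{3.2}$$

The function $f_h(x)=\int K(y)f(x-hy)\,dy$ has Fourier transform $\phi_K(ht)\phi_X(t)$. Taking expectations in (1.3) and using Fourier inversion, we see that $f_h$ has $l$ continuous derivatives and $E\hat f_n^{(j)}=f_h^{(j)}$.

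Put $b=f_h^{(j)}-f^{(j)}$. By the converse of Hölder's inequality, $\|b\|_{wp}$ is the supremum of $\int bg$ over bounded, compactly supported $g$ that satisfy $|\int ug|\le\|u\|_{wp}$ for all locally integrable $u$. (Take $g$ proportional to $w\,\mathrm{sgn}(b)|b|^{p-1}$ on the set where $|x|,|b|,w\le N$, and let $N\to\infty$.) Fix such a $g$ and define

$$G(s)=\int f(x+s)g(x)\,dx.$$

Then $G$ has $m$ continuous derivatives $G^{(i)}(s)=\int f^{(i)}(x+s)g(x)\,dx$. By (1.2), with constants independent of $g$,

$$|G(s)|\le C,\qquad|G^{(m)}(s)-G^{(m)}(0)|\le B|s|^\alpha. \tag{3.3}$$

The first bound uses $f^p\le B^p$ if $w$ is integrable, and $f^p\le B^{p-1}f$ if $w$ is bounded.

It follows that

$$|G^{(r)}(s)-G^{(r)}(0)|\le C|s|^{k-r}.$$

For $\alpha>0$ this is (3.3). For $\alpha=0$ we have $r=m-1$. The $m$th difference of $G$ at $0,1,\ldots,m$ is a value of $G^{(m)}$, by the mean value theorem. So (3.3) gives $|G^{(m)}|\le2^m\sup|G|+2B$ everywhere, and $G^{(r)}$ is Lipschitz, as required.

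Integrating $r-j$ times, we obtain

$$\Big|G^{(j)}(s)-\sum_{i=0}^{r-j}G^{(j+i)}(0)\frac{s^i}{i!}\Big|\le C|s|^{k-j}\qquad(0\le j\le r). \tag{3.4}$$

In particular, $G,\ldots,G^{(r)}$ grow no faster than $|s|^k$. We may therefore differentiate the identity

$$\int f_h(x+s)g(x)\,dx=\int K(y)G(s-hy)\,dy$$

$j$ times under the integral signs. Setting $s=0$ and using (3.2) and (3.4),

$$\int bg=\int K(y)G^{(j)}(-hy)\,dy-G^{(j)}(0)\le Ch^{k-j}\int|y|^{k-j}|K(y)|\,dy.$$

Taking the supremum over $g$ proves the lemma. ∎

The next lemma contains all the probability that is needed.

**Lemma 2.** *Assume* A1), A2), G1) *and* G2), *and let $h$ be given by* (2.1). *There is a constant $C_0$ such that, for every density $f\le B$,*

$$\hat T_n(x)-E\hat T_n(x)=C_0h^{k-l}S(x),\qquad E\cosh S(x)\le1+2v(x), \tag{3.5}$$

*where the function $v$ satisfies $0\le v\le1$ and $\int v\le1$.*

**Proof.** Let $P(t)=\sum_{j=0}^la_j(-it)^j$. A change of variable in (1.3) gives

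$$\hat T_n(x)=\frac1{nh^{\beta+l+1}}\sum_{a=1}^nL\Big(\frac{x-Y_a}h\Big),\qquad L(y)=\frac1{2\pi}\int e^{-ity}\,\frac{h^{\beta+l}P(t/h)\phi_K(t)}{\phi_\varepsilon(t/h)}\,dt.$$

The integrand takes conjugate values at $t$ and $-t$, so $L$ is real. By (3.1) and $h\le1$, its modulus is at most $C(1+|t|)^{\beta+l}|\phi_K(t)|$, a fixed function in $L_1\cap L_2$. The triangle inequality and Plancherel's theorem thus give a constant $A>0$, independent of $n$, with

$$|L|\le A,\qquad\max(1,B)\int L^2\le A^2. \tag{3.6}$$

Define

$$\xi_a=\frac1{A\sqrt{nh}}\,L\Big(\frac{x-Y_a}h\Big),\qquad S(x)=\sum_{a=1}^n(\xi_a-E\xi_a),\qquad v(x)=nE\xi_1^2.$$

Then $\hat T_n-E\hat T_n=Ah^{-\beta-l}(nh)^{-1/2}S$. By (2.1), this equals $C_0h^{k-l}S$ with $C_0=Ad^{-(k+\beta+1/2)}$.

The density $f_Y(y)=Ef(y-\varepsilon)$ of $Y$ is at most $B$ and has integral one. Since

$$v(x)=A^{-2}\int L(y)^2f_Y(x-hy)\,dy,$$

(3.6) gives $v\le1$ and $\int v\le1$.

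Finally, $|\xi_a|\le1$ because $nh\ge1$. From $e^z\le1+z+z^2$ for $|z|\le1$,

$$Ee^{\pm\xi_a}\le1\pm E\xi_a+E\xi_a^2\le\exp(\pm E\xi_a+E\xi_a^2).$$

Multiplying over $a$ and using independence,

$$Ee^{\pm S(x)}\le e^{v(x)}\le1+2v(x). \tag{3.7}$$

The average of these two bounds is the inequality in (3.5). ∎

**Proof of Theorem 1.** By Lemmas 1 and 2, and since $h\le1$,

$$\|\hat T_n-Tf\|_{wp}\le Ch^{k-l}\big(1+\|S\|_{wp}\big). \tag{3.8}$$

As $h^{k-l}$ has the order stated in (2.2), it remains to bound $E\|S\|_{wp}^p$. For $p\ge2$ we have $|z|^p\le C(\cosh z-1)$ for all real $z$. Hence, by Fubini's theorem and (3.5),

$$E\|S\|_{wp}^p\le2C\int vw\le2C\sup w.\qquad∎$$

**Proof of Theorem 2.** First, G2)′ implies G2). Indeed, $\phi_K$ vanishes at infinity by the Riemann–Lebesgue lemma, so

$$|t|^{\beta+l}|\phi_K(t)|\le\int_{|s|\ge|t|}|s|^{\beta+l}|\phi_K'(s)|\,ds\le C,$$

and a bounded integrable function is square integrable. Thus Lemmas 1 and 2 apply, and (3.8) holds. For every $p\ge1$ we have $|z|^p\le C\cosh z$ for all real $z$. Hence, by (3.5),

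$$E\|S\|_{wp}^p\le3C\int w.\qquad∎$$
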